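\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\sg}{\operatorname{sg}}

\title{An elementary proof of the asymptotic law of the likelihood ratio for multilayer perceptron models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilayer perceptron (MLP) with one hidden layer is fitted by maximum likelihood to data produced by a smaller MLP with Gaussian noise. The Fisher information is then singular. For a suitable compact parameter set, Rynkiewicz identified the limit of the likelihood ratio (LR) statistic as the supremum of the squared positive part of a Gaussian process. His proof uses bracketing entropy, Donsker classes and a general theorem on non-identifiable models. We give a short proof which needs none of them. One Taylor formula and one union bound reduce the problem to linear regression with coefficients in a cone, and the finite-dimensional central limit theorem gives the result.
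\end{abstract}

\section{Introduction}

An MLP with Gaussian noise is a non-linear regression model, and its statistical theory is classical when the number of hidden units is correct (see White [14]). With redundant units, a continuum of parameters gives the true regression function and the $\chi^2$ approximation of the LR statistic breaks down. Amari, Park and Ozeki [1] survey the effects of these singularities. Fukumizu [6] proves that the statistic can diverge if the weights are not bounded.

For bounded parameters, with output weights kept away from zero, the limit law is given by Rynkiewicz [11, Theorem 3.1]. His proof follows Dacunha-Castelle and Gassiat [4]. It expands the density ratio to the second order and bounds the bracketing numbers of the normalized scores, which therefore form a Donsker class. It then applies the general theorem of Gassiat [8] or Liu and Shao [10], and computes all the limit scores. Rynkiewicz [12] later works directly with sums of squares, for more general noise and with output weights allowed to vanish, but again through a normalized class and its Donsker property. The recent analysis of mixtures by Le, Pham, Rinaldo and Ho [9] also rests on this property.

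In this paper we prove the theorem of [11] without normalizing anything. We group the fitted units around the true ones, and record in a vector $c$ the excess mass, the mean displacement and the \emph{centered} second moment of each group. Near the origin, $c$ ranges exactly over a closed cone, so no limit scores have to be computed. Moreover, the regression function is affine in $c$ up to an error of order $\|c\|^{3/2}$. This error is so small that we can afford to lose powers of $\log n$, and a union bound on a single grid replaces empirical process theory.

Several ingredients are borrowed. Approximating a model by a cone is the method of Chernoff [3]. The grouping of units is that of [10, 11], and the passage to sums of squares is in [12]. Total weight and weighted mean serve as coordinates for duplicated units in Fukumizu and Amari [7] and in [1]. The use of positivity in a second-order expansion goes back at least to Chen [2], and [9] describes the tangent cone of a mixture by group moments under a rank constraint. Discretization is a standard tool for least squares (see van de Geer [13]). Our contribution is the way they are combined to bypass the general theory.

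Section 2 sets up the model and Section 3 states the theorem. Section 4 shows that our assumptions follow from those printed in [11], and explains why the printed ones must be reformulated to allow redundant units. Section 5 checks them for the sigmoid. The whole proof is in the appendix, which does not depend on Sections 4 and 5.

\section{The model}

We observe independent copies $Z_l=(X_l,Y_l)$, $1\le l\le n$, of a pair with law $P$, where
\[
Y_l=F^0(X_l)+\varepsilon_l .
\]
The input $X_l$ has a positive density $\rho$ on $\R^d$. The noise $\varepsilon_l$ is independent of $X_l$ and has law $\mathcal N(0,\sigma^2)$, with $\sigma^2>0$ known.

\subsection{The regression function}

Inputs are written $x=(1,x_1,\dots,x_d)^T$, so their Euclidean norm satisfies $\|x\|\ge1$. An MLP with $k$ hidden units is a function
\[
F_\theta(x)=\beta+\sum_{j=1}^k a_j\phi(w_j^Tx),\qquad
\theta=(\beta,a_1,\dots,a_k,w_1,\dots,w_k),
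\]
with $w_j=(w_{j0},\dots,w_{jd})^T$. The transfer function $\phi$ is three times differentiable, and $\phi,\phi',\phi'',\phi'''$ are bounded. The true function is
\[
F^0(x)=\beta^0+\sum_{i=1}^{k^0}a_i^0\phi({w_i^0}^Tx),
\]
with $k^0\ge1$ minimal. Hence the $a_i^0$ are non-zero and the $w_i^0$ are distinct. We write $\phi_i,\phi_i',\phi_i''$ for $\phi,\phi',\phi''$ evaluated at ${w_i^0}^Tx$.

\subsection{Parameterization of the model}

Fix $k\ge k^0$ and $\eta,M>0$. The parameter set is a compact set
\[
\Theta\subset\Theta_k:=\{\theta:\ \|\theta\|\le M,\ |a_j|\ge\eta\text{ and }\|w_j\|\ge\eta\text{ for all }j\}.
\]
We allow a subset because, as noted in [11], further constraints such as $a_j\ge\eta$ may be needed to remove symmetries. The set $\Theta^0=\{\theta\in\Theta:F_\theta=F^0\}$ is assumed non-empty. The density of an observation is
\[
f_\theta(z)=(2\pi\sigma^2)^{-1/2}e^{-(y-F_\theta(x))^2/2\sigma^2}\rho(x),
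\]
and $f$ denotes the true density.

\paragraph{Splittings.}
We call $\theta$ a \emph{splitting} if $\beta=\beta^0$ and $\{1,\dots,k\}$ has a partition $J_1,\dots,J_{k^0}$ such that
\[
w_j=w_i^0\ \text{ and }\ a_ja_i^0>0\quad(j\in J_i),\qquad \sum_{j\in J_i}a_j=a_i^0 .
\]
Its \emph{type} is $t=(t_0,\dots,t_{k^0})$, where $t_0=0$ and $t_i-t_{i-1}=|J_i|$. Let $\mathcal T$ be the set of possible types, that is, the types of the splittings which belong to $\Theta$.

\section{Asymptotic distribution of the LR statistic}

Let $\|\cdot\|_2$ be the norm of $L^2(P)$ and $\Omega(g)=g/\|g\|_2$ for $g\ne0$. Let $\sg$ be the sign function, and put
\[
e(z)=\frac{y-F^0(x)}{\sigma^2},\qquad
\lambda_n^k=\sup_{\theta\in\Theta}\sum_{l=1}^n\log\frac{f_\theta(Z_l)}{f(Z_l)} .
\]
Our assumptions are the following.
\begin{description}
\item[A-1] Every element of $\Theta^0$ is a splitting.
\item[A-2] For each $t\in\mathcal T$, some splitting of type $t$ is interior to $\Theta$.
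\item[A-3] $E\|X\|^6<\infty$.
\item[A-4] The functions $1$, $\phi_i$, $x_r\phi_i'$ and, if $k>k^0$, $x_rx_s\phi_i''$ are linearly independent in $L^2(P)$. Here $1\le i\le k^0$, $0\le r\le s\le d$ and $x_0=1$.
\end{description}

\begin{theorem}\label{main}
Assume A-1 to A-4. Let $\mathbb F^k=\bigcup_{t\in\mathcal T}\mathbb F_t^k$, where $\mathbb F^k_t$ is the set of functions
\[
\Omega\Bigg(e(z)\Bigg[\gamma+\sum_{i=1}^{k^0}\Bigg(\mu_i\phi_i+\zeta_i^Tx\,\phi_i'
+\delta(i)\sg(a_i^0)\sum_{j=t_{i-1}+1}^{t_i}(\nu_j^Tx)^2\phi_i''\Bigg)\Bigg]\Bigg)
\]
with $\gamma,\mu_i\in\R$, $\zeta_i,\nu_j\in\R^{d+1}$ and a non-zero bracket. Here $\delta(i)=1$ if $\sum_j\sqrt{q_j}\,\nu_j=0$ for some probability vector $(q_j)_{t_{i-1}<j\le t_i}$, and $\delta(i)=0$ otherwise. Then there is a centered Gaussian process $(W_S)_{S\in\mathbb F^k}$, with continuous paths and covariance $E(W_{S_1}W_{S_2})=\int S_1S_2\,dP$, such that
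\[
2\lambda_n^k\longrightarrow\sup_{S\in\mathbb F^k}\big(\max(W_S,0)\big)^2\quad\text{in distribution.}
\]
\end{theorem}

The proof is in the appendix. In [11], $\eta$ is small and $M$ is large, and the union runs over all tuples $0=t_0<\dots<t_{k^0}\le k$. This is our index set when every type is possible, because the tuples with $t_{k^0}<k$ add nothing (Section 7.1).

\section{Discussion of the assumptions}

\subsection{Comparison with the original statement}

The standing assumptions of [11] are these.
\begin{description}
\item[H-1] All of $\Theta^0$ is interior to $\Theta$.
\item[H-2] If $\theta\in\Theta^0$, then $\beta=\beta^0$ and the measures $\sum_ja_j\delta_{w_j}$ and $\sum_ia_i^0\delta_{w_i^0}$ are equal.
\item[H-3] $E\|X\|^6<\infty$.
\item[H-4] The functions $1$, $\phi_i$, $x_r\phi_i'$ ($0\le r\le d$), $\phi_i''$ and $x_rx_s\phi_i''$ ($1\le r\le s\le d$) are linearly independent.
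\end{description}
The last one is not repeated in the wording of the theorem in [11], but it is imposed just before and used in the proof.

\begin{proposition}
H-1 to H-4 imply A-1 to A-4, with every type possible. Hence Theorem \ref{main} contains Theorem 3.1 of [11].
\end{proposition}

\paragraph{Proof.}
Let $\theta\in\Theta^0$ and suppose that $w_j=w_{j'}$ with $j\ne j'$. Replacing $(a_j,a_{j'})$ by $(a_j+s,a_{j'}-s)$, $s\in\R$, gives a line of parameters representing $F^0$. This line meets the boundary of the compact set $\Theta$, which contradicts H-1. So the $w_j$ are distinct. By H-2, $k=k^0$ and $\theta$ is a permutation of the true parameter. There is then only one type, A-1 and A-2 hold, and A-4 is part of H-4. $\blacksquare$

\medskip
Thus H-1, taken literally, excludes the case $k>k^0$ for which the theorem is meant. Our assumptions include that case, and they spell out what the argument of [11] uses there.
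\begin{itemize}
\item A-2 is the part of H-1 needed to perturb a true parameter of each type.
\item A-1 is H-2 together with the positivity of the ratios $q_j=a_j/a_i^0$, whose square roots are taken in [11]. It follows from H-2 under the constraint $a_j\ge\eta$ adopted there for the sigmoid.
\item For $k>k^0$, A-4 adds to H-4 the functions $x_r\phi_i''$, $1\le r\le d$, which occur in $(\nu_j^Tx)^2\phi_i''$.
\end{itemize}
The sign condition and the added functions are both explicit in [12].

\subsection{Two counterexamples}

We show that, for $k>k^0$, neither of these two conditions can simply be left out. Take $d=\sigma=k^0=1$, $\eta$ small and $M$ large, and assume A-3. Let $\mathcal H$ be the cone of the brackets in Theorem \ref{main}, with $0$ included. Call $h$ \emph{attainable} if $\|F_{\theta_s}-F^0-sh\|_2=o(s)$ as $s\downarrow0$, for some $\theta_s\in\Theta$. Lemma \ref{repar} uses only A-2 and shows that all of $\mathcal H$ is attainable.

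The limit formula fails if some attainable $h$ lies outside the closure of $\mathcal H$. Indeed, let $G$ be a standard Gaussian vector in the span of $\mathcal H$ and $h$. Taking $s=n^{-1/2}$ and applying the central limit theorem along finitely many paths at a time, we get
\[
\liminf_n\mathbb P(2\lambda_n^k>y)\ge\mathbb P\big(\|G\|_2^2-\operatorname{dist}(G,\mathcal H\cup\{h\})^2>y\big)\qquad(y\in\R).
\]
The formula would give the law of $\|G\|_2^2-\operatorname{dist}(G,\mathcal H)^2$. This variable is never larger than the one above, and it is strictly smaller when $G$ is close to $h$.

\paragraph{Opposite signs.}
Let $\phi$ be the sigmoid, $F^0=\phi(x_1)$ and $\Theta=\{\theta\in\Theta_2:w_{j1}\ge\eta\}$. A-2 is clear, and H-2 and A-4 hold by Proposition \ref{sigm}. However,
\[
2\phi(x_1+\sqrt s)-\phi(x_1+2\sqrt s)=F^0-s\phi''(x_1)+O(s^{3/2}),
\]
and by A-4 the function $-\phi''(x_1)$ is outside the closure of $\mathcal H$.

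\paragraph{H-4 in place of A-4.}
Let $\phi=\arctan$, $u=1+x_1$, $F^0=3\phi(u)$ and $\Theta=\{\theta\in\Theta_3:a_j\ge\eta,\ w_{j1}\ge\eta\}$. A-2 is clear. The poles and residues of $dF_\theta/dx_1$ in the upper half-plane determine $\sum_ja_j\delta_{w_j}$, so A-1 holds. To check H-4, consider a real linear relation among its six functions. The limits at $\pm\infty$ remove $1$ and $\phi_1$. The double pole at $u=\mathrm i$, where $x_1^2=-2\mathrm i$ is not real, removes $\phi_1''$ and $x_1^2\phi_1''$. The last two functions are independent.

Now let $\omega=e^{2\pi\mathrm i/3}$ and $b_j=1+s^{1/3}\omega^j$. Since $\prod_{j=1}^3(b_j+\mathrm iu)=(1+\mathrm iu)^3+s$, taking arguments gives
\[
\sum_{j=1}^3\arctan\frac{u+\operatorname{Im}b_j}{\operatorname{Re}b_j}
=F^0+s\operatorname{Im}(1+\mathrm iu)^{-3}+O(s^2)
\]
uniformly in $u$. This attainable direction is a rational function with triple poles, so it is not even in the span of $\mathcal H$.

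\section{Application to sigmoidal transfer functions}

For $\phi(u)=1/(1+e^{-u})$, the assumptions can be checked by comparing poles, as in Fukumizu [5] and in [11]. Call $w$ \emph{non-constant} if $w^Tx$ depends on $x$.

\begin{proposition}\label{sigm}
Let $w_1,\dots,w_m$ be non-constant, with $w_i\ne\pm w_j$ for $i\ne j$. If polynomials $p_{ir}$ are such that $\sum_{i=1}^m\sum_{r=0}^2p_{ir}(x)\phi^{(r)}(w_i^Tx)$ is constant, then they are all zero.
\end{proposition}

\paragraph{Proof.}
The hypotheses survive restriction to a line through the origin of $\R^d$ whose direction avoids finitely many hyperplanes. These lines have a dense union, so we may take $d=1$. The identity then extends meromorphically to $\mathbb C$.

Discard the units whose three polynomials are zero. If any unit remains, choose $i$ with $|w_{i1}|$ maximal. For an odd prime $\ell$, the point $z_\ell=(\ell\pi\sqrt{-1}-w_{i0})/w_{i1}$ is a pole of order $r+1$ of $\phi^{(r)}(w_{i0}+w_{i1}z)$. If it is also a pole for a unit $j\ne i$, then $w_j=\tau w_i$ with $0<|\tau|\le1$ and $\ell\tau\in\mathbb Z$. For a given $j$ this cannot happen for two primes, since it would force $\tau=\pm1$. So infinitely many $z_\ell$ are poles for unit $i$ alone. The non-zero polynomial $p_{ir}$ with the largest $r$ must vanish at all of them, a contradiction. $\blacksquare$

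\medskip
Since $\phi(-u)=1-\phi(u)$, we may suppose that all $a_i^0>0$. By minimality, the $w_i^0$ satisfy the hypotheses of the proposition, which gives A-4. Let $\mathcal W$ be any compact set of non-constant vectors which is disjoint from $-\mathcal W$ and has the $w_i^0$ in its interior, and take
\[
\Theta=\{\theta\in\Theta_k:\ a_j\ge\eta\text{ and }w_j\in\mathcal W\text{ for all }j\}.
\]
The set $\mathcal W$ excludes constant units and opposite pairs, which could be absorbed in $\beta$. The proposition gives H-2, hence A-1. For $\eta$ small and $M$ large, dividing each $a_i^0$ into equal parts gives an interior splitting of every type. So, under A-3, Theorem \ref{main} applies for every $k\ge k^0$, with the full index set of [11].

\section{Conclusion}

The limit law of the LR statistic for an over-parameterized MLP is that of a linear regression with coefficients in a cone. The proof also shows that the two statistics differ by $O_{\mathbb P}(n^{-1/4}\log^{5/2}n)$. The constraint $|a_j|\ge\eta$ is what makes the problem finite-dimensional. If output weights may vanish, as in [12], a unit can stay far from all the true ones, and we do not treat that model.

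\section{Appendix: Proof of the Theorem}

The letter $C$ denotes constants which depend only on the model. We identify a function $g$ with the vector $(g(X_l))_{l\le n}$, and write $\langle\cdot,\cdot\rangle_n$ and $|\cdot|_n$ for the usual, unnormalized, scalar product and norm of $\R^n$. With $g_\theta=F_\theta-F^0$, the form of the Gaussian density gives
\begin{equation}\label{ls}
2\sigma^2\lambda_n^k=\sup_{\theta\in\Theta}Q_n(g_\theta),\qquad Q_n(g):=2\langle\varepsilon,g\rangle_n-|g|_n^2 .
\end{equation}

\subsection{Asymptotic index set}

Consider the Euclidean space of tuples $c=(\gamma,(\mu_i,\zeta_i,A_i)_{i\le k^0})$, where the $A_i$ are symmetric matrices of size $d+1$. If $k=k^0$, we keep only the subspace where all $A_i=0$. Define $h_c$ and the vector-valued function $V$ by
\[
h_c(x)=c^TV(x)=\gamma+\sum_{i=1}^{k^0}\big(\mu_i\phi_i+\zeta_i^Tx\,\phi_i'+x^TA_ix\,\phi_i''\big).
\]
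Then $\|V(x)\|\le C\|x\|^2$, and $\Sigma=E[V(X)V(X)^T]$ is positive definite by A-4.

Let $K_t$ be the set of $c$ such that each $\sg(a_i^0)A_i$ is positive semidefinite with rank less than $t_i-t_{i-1}$. The finite union $K=\bigcup_{t\in\mathcal T}K_t$ is a closed cone.

\begin{lemma}\label{fact}
Let $(q_1,\dots,q_m)$ be any probability vector. A symmetric matrix $B$ is positive semidefinite with rank less than $m$ if and only if $B=\sum_{j=1}^m\nu_j\nu_j^T$ for some vectors satisfying $\sum_j\sqrt{q_j}\,\nu_j=0$.
\end{lemma}

\paragraph{Proof.}
Such vectors are linearly dependent, which gives one implication. Conversely, write $B=NN^T$, where $N$ has $m$ columns and the last one is zero. Let $O$ be an orthogonal matrix which sends the unit vector $(\sqrt{q_j})_j$ to the last basis vector. The columns of $NO$ are suitable $\nu_j$. $\blacksquare$

\medskip
The case $\delta(i)=0$ only gives $A_i=0$, so the lemma shows that $\mathbb F_t^k=\{\Omega(eh_c):c\in K_t,\ c\neq0\}$. Therefore
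\begin{equation}\label{index}
\mathbb F^k=\{\Omega(eh_c):\ c\in K,\ \|c\|=1\}.
\end{equation}
Increasing $t_{k^0}$ can only enlarge $K_t$, which is why tuples with $t_{k^0}<k$ are not needed.

\subsection{Reparametrization}

\begin{lemma}\label{repar}
There are a relatively open set $U\subset\Theta$, containing all the splittings in $\Theta$, and a continuous map $\theta\mapsto c(\theta)$ from $U$ to $K$, vanishing at these splittings, such that:
\begin{itemize}
\item[(a)] $|g_\theta(x)-h_{c(\theta)}(x)|\le C\|c(\theta)\|^{3/2}\|x\|^3$ for all $\theta\in U$ and all $x$;
\item[(b)] every $c\in K$ of small enough norm equals $c(\theta)$ for some $\theta\in U$.
\end{itemize}
\end{lemma}

\paragraph{Proof.}
Fix disjoint open balls $B_i$ centered at the $w_i^0$, and put $J_i=\{j:w_j\in B_i\}$. Let $U$ be the set of $\theta\in\Theta$ for which the $J_i$ form a partition of $\{1,\dots,k\}$ with the sizes of a type in $\mathcal T$, and $a_ja_i^0>0$ for $j\in J_i$. It is relatively open, and the $J_i$ are locally constant on it. Below, sums over $j$ run over $J_i$.

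For $\theta\in U$, set $\alpha_i=\sum_ja_j$, $q_j=a_j/\alpha_i>0$, $\bar w_i=\sum_jq_jw_j$ and $\nu_j=\sqrt{|a_j|/2}\,(w_j-\bar w_i)$. Define $c=c(\theta)$ by
\[
\gamma=\beta-\beta^0,\quad \mu_i=\alpha_i-a_i^0,\quad \zeta_i=\alpha_i(\bar w_i-w_i^0),\quad A_i=\sg(a_i^0)\sum_j\nu_j\nu_j^T .
\]
This map is continuous and bounded, and it vanishes at the splittings. Since $\sum_j\sqrt{q_j}\,\nu_j=0$, it takes its values in $K$ by Lemma \ref{fact}. The parameter is recovered from
\begin{equation}\label{inv}
\beta=\beta^0+\gamma,\qquad a_j=q_j(a_i^0+\mu_i),\qquad
w_j=w_i^0+\frac{\zeta_i}{a_i^0+\mu_i}+\sqrt{\frac2{|a_j|}}\;\nu_j .
\end{equation}

(a) Put $\Delta_j=w_j-w_i^0$. We have $|\alpha_i|\ge|a_j|\ge\eta$ and $\sum_j\|\nu_j\|^2=|\operatorname{tr}A_i|$. As $c$ is bounded, (\ref{inv}) gives $\|\Delta_j\|\le C\|c\|^{1/2}$. Moreover,
\[
\sum_ja_j\Delta_j=\zeta_i,\qquad \frac12\sum_ja_j\Delta_j\Delta_j^T=A_i+\frac{\zeta_i\zeta_i^T}{2\alpha_i}.
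\]
Taylor's formula for $\phi$ at ${w_i^0}^Tx$ therefore yields
\[
\sum_ja_j\phi(w_j^Tx)=\alpha_i\phi_i+\zeta_i^Tx\,\phi_i'
+\Big(x^TA_ix+\frac{(\zeta_i^Tx)^2}{2\alpha_i}\Big)\phi_i''+O(\|c\|^{3/2}\|x\|^3),
\]
uniformly in $\theta$ and $x$. The term containing $(\zeta_i^Tx)^2$ is $O(\|c\|^2\|x\|^2)$ and can be moved into the remainder. Summing over $i$ proves (a).

(b) There are finitely many types, so we may fix $t\in\mathcal T$. By A-2, choose an interior splitting $\theta^*$ of type $t$, with partition $(J_i)$, and put $q_j=a_j^*/a_i^0>0$. For $c\in K_t$, Lemma \ref{fact} gives vectors with $\sum_j\nu_j\nu_j^T=\sg(a_i^0)A_i$ and $\sum_j\sqrt{q_j}\,\nu_j=0$. If $c$ is small, (\ref{inv}) defines a parameter with $\|\theta-\theta^*\|\le C\|c\|^{1/2}$, so $\theta$ lies in $U$ and has the same partition. For this $\theta$ we find $\alpha_i=a_i^0+\mu_i$ and $\bar w_i=w_i^0+\zeta_i/\alpha_i$, whence $c(\theta)=c$. $\blacksquare$

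\subsection{A union bound for the noise}

\begin{lemma}\label{noise}
With probability tending to one, all the functions $R=g_\theta-h_c$ with $\theta\in\Theta$ and $\|c\|\le1$ satisfy
\[
|\langle\varepsilon,R\rangle_n|\le|R|_n\log n+1/n .
\]
\end{lemma}

\paragraph{Proof.}
The index $u=(\theta,c)$ ranges over a bounded subset of some $\R^D$, and $|R_u(x)-R_v(x)|\le C\|u-v\|\,\|x\|^2$. Choose a grid of at most $Cn^{3D}$ indices such that every index $u$ is within $n^{-3}$ of a grid point $v$.

Given the inputs, $\langle\varepsilon,R_v\rangle_n$ has law $\mathcal N(0,\sigma^2|R_v|_n^2)$. So $|\langle\varepsilon,R_v\rangle_n|\le|R_v|_n\log n$ on the whole grid, except with probability at most $Cn^{3D}e^{-(\log n)^2/2\sigma^2}$, which tends to zero.

By the law of large numbers, with probability tending to one we also have $|\varepsilon|_n^2\le Cn$ and $\sum_l\|X_l\|^4\le Cn$. Then $|R_u-R_v|_n\le Cn^{-5/2}$, and the Cauchy--Schwarz inequality gives
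\[
|\langle\varepsilon,R_u\rangle_n|\le|R_u|_n\log n+Cn^{-5/2}(\log n+\sqrt n).
\]
The last term is below $1/n$ for large $n$. $\blacksquare$

\subsection{The limit of the LR statistic}

Put
\[
\xi_n=\frac1{\sigma\sqrt n}\sum_{l=1}^n\varepsilon_lV(X_l),\qquad
\Sigma_n=\frac1n\sum_{l=1}^nV(X_l)V(X_l)^T,
\]
so that
\begin{equation}\label{quad}
Q_n(h_c)=2\sigma\sqrt n\,c^T\xi_n-n\,c^T\Sigma_nc .
\end{equation}
We have $\Sigma_n\to\Sigma$ almost surely, and $\xi_n\to\xi\sim\mathcal N(0,\Sigma)$ in distribution.

\paragraph{Step 1: a good event.}
By the law of large numbers, A-3 and Lemma \ref{repar}(a), there are constants $\kappa,C_0>0$ such that, with probability tending to one,
\begin{equation}\label{lln}
2\kappa\|c\|\le\frac{|h_c|_n}{\sqrt n}\le C_0\|c\|,\qquad
\frac{|g_\theta-h_{c(\theta)}|_n}{\sqrt n}\le C_0\|c(\theta)\|^{3/2}
\end{equation}
for all $c$ and all $\theta\in U$. Let $U'=\{\theta\in U:C_0\|c(\theta)\|^{1/2}<\kappa\}$. On $U'$, (\ref{lln}) implies $|g_\theta|_n\ge\kappa\sqrt n\,\|c(\theta)\|$.

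By A-1, $U'$ is a relatively open neighborhood of $\Theta^0$. Since $\rho>0$, the continuous function $\theta\mapsto\|g_\theta\|_2^2$ is positive on the compact set $\Theta\setminus U'$. Almost surely, $n^{-1}|g_\theta|_n^2$ converges to it uniformly on $\Theta$, because it converges on a countable dense set and its Lipschitz constant in $\theta$, at most $Cn^{-1}\sum_l\|X_l\|$, stays bounded. So, with probability tending to one,
\begin{equation}\label{far}
|g_\theta|_n>3\log n\quad\text{for all }\theta\in\Theta\setminus U'.
\end{equation}
In Steps 2 and 3 we take $n$ large and work on an event of probability tending to one on which (\ref{lln}), (\ref{far}), the bound of Lemma \ref{noise} and $\|\xi_n\|\le\log n$ all hold.

\paragraph{Step 2: localization.}
Let $r_n=C_1n^{-1/2}\log n$, with $C_1=\max(3/\kappa,\sigma/(2\kappa^2))$.

If $Q_n(g_\theta)\ge0$, Lemma \ref{noise} with $c=0$ gives $|g_\theta|_n^2\le2|g_\theta|_n\log n+2/n$, hence $|g_\theta|_n\le3\log n$. By Step 1, $\theta\in U'$ and $\|c(\theta)\|\le r_n$.

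If $Q_n(h_c)\ge0$, then (\ref{quad}) and (\ref{lln}) give $4\kappa^2n\|c\|^2\le2\sigma\sqrt n\,\|c\|\log n$, hence $\|c\|\le r_n$.

Let $U_n=\{\theta\in U:\|c(\theta)\|\le r_n\}$. By Lemma \ref{repar}(b), the image of $U_n$ is exactly $\{c\in K:\|c\|\le r_n\}$. The families $(g_\theta)_{\theta\in\Theta}$ and $(h_c)_{c\in K}$ both contain the zero function, so negative values of $Q_n$ can be ignored, and
\begin{equation}\label{loc}
\sup_{\theta\in\Theta}Q_n(g_\theta)=\sup_{\theta\in U_n}Q_n(g_\theta),\qquad
\sup_{c\in K}Q_n(h_c)=\sup_{\theta\in U_n}Q_n(h_{c(\theta)}).
\end{equation}

\paragraph{Step 3: comparison.}
For $\theta\in U_n$, write $h=h_{c(\theta)}$ and $R=g_\theta-h$. By (\ref{lln}), $|h|_n\le C\log n$ and $|R|_n\le Cn^{-1/4}\log^{3/2}n$. Lemma \ref{noise} then gives
\[
|Q_n(g_\theta)-Q_n(h)|\le2|\langle\varepsilon,R\rangle_n|+2|h|_n|R|_n+|R|_n^2\le Cn^{-1/4}\log^{5/2}n .
\]
Together with (\ref{ls}) and (\ref{loc}), this proves
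\begin{equation}\label{approx}
2\lambda_n^k=\sigma^{-2}\sup_{c\in K}Q_n(h_c)+O_{\mathbb P}(n^{-1/4}\log^{5/2}n).
\end{equation}

\paragraph{Step 4: passage to the limit.}
When $\Sigma_n$ is positive definite, maximizing (\ref{quad}) along each ray of $K$ gives
\[
\sigma^{-2}\sup_{c\in K}Q_n(h_c)=\Psi(\xi_n,\Sigma_n),\qquad
\Psi(v,\Gamma):=\max_{c\in K,\ \|c\|=1}\frac{\big(\max(c^Tv,0)\big)^2}{c^T\Gamma c}.
\]
The maximum is over a fixed compact set, so $\Psi$ is continuous wherever $\Gamma$ is positive definite. By (\ref{approx}) and the continuous mapping theorem, $2\lambda_n^k\to\Psi(\xi,\Sigma)$ in distribution.

It remains to identify the process. The map $c\mapsto\sigma eh_c$ is injective, so $W_{\sigma eh_c}:=c^T\xi$ defines a centered Gaussian process on a finite-dimensional subspace of $L^2(P)$ containing $\mathbb F^k$. Its paths are linear, hence continuous. Since $\sigma e(Z)$ is standard normal and independent of $X$, its covariance is
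\[
c_1^T\Sigma c_2=\int(\sigma eh_{c_1})(\sigma eh_{c_2})\,dP,
\]
as required. For $S=\Omega(eh_c)$ we get $W_S=c^T\xi/\sqrt{c^T\Sigma c}$. By (\ref{index}),
\[
\Psi(\xi,\Sigma)=\sup_{S\in\mathbb F^k}\big(\max(W_S,0)\big)^2 .\qquad\blacksquare
\]

\subsubsection*{References}

{\small
[1] Amari, S., Park, H. \& Ozeki, T. (2006) Singularities affect dynamics of learning in neuromanifolds. {\it Neural Computation} {\bf 18}: 1007--1065.

[2] Chen, J. (1995) Optimal rate of convergence for finite mixture models. {\it The Annals of Statistics} {\bf 23}: 221--233.

[3] Chernoff, H. (1954) On the distribution of the likelihood ratio. {\it The Annals of Mathematical Statistics} {\bf 25}: 573--578.

[4] Dacunha-Castelle, D. \& Gassiat, E. (1999) Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. {\it The Annals of Statistics} {\bf 27}: 1178--1209.

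[5] Fukumizu, K. (1996) A regularity condition of the information matrix of a multilayer perceptron network. {\it Neural Networks} {\bf 9}: 871--879.

[6] Fukumizu, K. (2003) Likelihood ratio of unidentifiable models and multilayer neural networks. {\it The Annals of Statistics} {\bf 31}: 833--851.

[7] Fukumizu, K. \& Amari, S. (2000) Local minima and plateaus in hierarchical structures of multilayer perceptrons. {\it Neural Networks} {\bf 13}: 317--327.

[8] Gassiat, E. (2002) Likelihood ratio inequalities with applications to various mixtures. {\it Annales de l'Institut Henri Poincar\'e} {\bf 38}: 897--906.

[9] Le, D., Pham, T., Rinaldo, A. \& Ho, N. (2026) Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

[10] Liu, X. \& Shao, Y. (2003) Asymptotics for likelihood ratio tests under loss of identifiability. {\it The Annals of Statistics} {\bf 31}: 807--832.

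[11] Rynkiewicz, J. (2010) Asymptotic law of likelihood ratio for multilayer perceptron models. arXiv:1011.6039.

[12] Rynkiewicz, J. (2013) Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

[13] van de Geer, S. (2000) {\it Empirical Processes in M-Estimation.} Cambridge: Cambridge University Press.

[14] White, H. (1992) {\it Artificial Neural Networks: Approximation and Learning Theory.} Oxford: Basil Blackwell.
}

\end{document}
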